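# A Short Proof of Asymptotic Normality, with Corrected Variance, for Error Estimates of the Partitioning Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Pintér (2002) states that the resubstitution and deleted estimates for the partitioning rule are asymptotically normal around the true error probability, with variance $L^*/2$, where $L^*$ is the Bayes error. We give a short, self-contained proof of normality for both estimates, based on the variance of the vote in a single cell. The proof shows that the printed variance is incorrect whenever $L^*>0$: the correct value is $L^*(1-L^*)$. A direct counterexample confirms this. The corrected theorem is proved under fewer assumptions, with no density and no condition on the shapes or volumes of the cells.

## 1 Introduction

Consider a random pair $(X,Y)$, where $X$ has distribution $\mu$ on a bounded set $\mathcal X\subset\mathcal R^d$ and $Y\in\{0,1\}$. A classifier $g$ errs with probability $L(g)=\mathbf P\{g(X)\ne Y\}$. With $P_1(x)=\mathbf P\{Y=1\mid X=x\}$, this probability is minimized by $g^*=I_{\{P_1>1/2\}}$, and $L^*=L(g^*)$ is the Bayes error.

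The data $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$ are independent copies of $(X,Y)$. Let $\mathcal P_n$ be a nonrandom partition of $\mathcal X$ into $m_n$ Borel cells. Define the expected and the observed vote in a cell $A$ by

$$\delta(A)=\mathbf E\{(2Y-1)I_{\{X\in A\}}\},\qquad \delta_n(A)=\frac1n\sum_{i=1}^n(2Y_i-1)I_{\{X_i\in A\}},$$

and for $x\in A\in\mathcal P_n$ put

$$g_n(x)=I_{\{\delta_n(A)>0\}},\qquad g_n^*(x)=I_{\{\delta(A)>0\}}.$$

Thus $g_n$ is the partitioning rule, and $g_n^*$ is the best classifier that is constant on the cells. Their error probabilities are

$$L_n=\mathbf P\{g_n(X)\ne Y\mid D_n\},\qquad R_n^*=L(g_n^*).$$

Let $g_{n,i}$ be the partitioning rule on $\mathcal P_n$ computed without the pair $(X_i,Y_i)$. The resubstitution and deleted estimates of $L_n$ are

$$\hat L_n=\frac1n\sum_{i=1}^nI_{\{g_n(X_i)\ne Y_i\}},\qquad \bar L_n=\frac1n\sum_{i=1}^nI_{\{g_{n,i}(X_i)\ne Y_i\}}.$$

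We use three conditions. The first is that, for some $c>0$,

$$|\delta(A)|>c\,\mu(A)\quad\text{for all } n \text{ and all } A\in\mathcal P_n. \tag{1}$$

The other two are

$$m_n^2/n\to0 \tag{2}$$

and

$$\max_{A\in\mathcal P_n}\operatorname{diam}(A)\to0. \tag{3}$$

Pintér (2002), continuing Horváth (1999), assumes (1)–(3) and also that $\mu$ has a density, that the cells are rectangles, and that for every $x$ the cell $A_n(x)$ containing $x$ has side ratios bounded in $n$ and satisfies $\log n/(n\lambda(A_n(x)))\to0$. Here $\lambda$ is Lebesgue measure. Theorems 2 and 4 of that paper, which form its main result, assert that $\sqrt n(L_n-\hat L_n)$ and $\sqrt n(L_n-\bar L_n)$ converge in distribution to $N(0,L^*/2)$.

**The variance in that statement is wrong, so it cannot be proved as printed.** We prove in Section 3 that under (1)–(3) alone both sequences converge to

$$N\bigl(0,\,L^*(1-L^*)\bigr).$$

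Proposition 1 refutes the printed value independently of this proof.

The earlier argument has three parts. Bernstein's inequality controls $L_n-R_n^*$. A limit theorem for $\hat L_n-R_n^*$ is quoted from Györfi and Horváth (1998), and the constant $L^*/2$ enters through this quotation. Finally, $\bar L_n-\hat L_n$ is bounded by a long calculation with the binomial probabilities of tied and nearly tied votes. We know of no later proof or correction. Here one second-moment bound, proved in Section 2, replaces all three parts and reduces the problem to the normal approximation of a binomial variable.

Several of the underlying ideas are known. The case of a fixed set of cells was studied by Glick (1973). Replacing the minimum of an empirical criterion by its value at the true minimizer is a classical device; see Shapiro (1991). Massart and Nédélec (2006) and Boucheron and Massart (2011) control true and empirical excess errors for general classes under margin conditions, using concentration inequalities for empirical processes. Theorem 1 is an elementary bound of that kind, and its step (5) is a cellwise form of the comparison inequalities for plug-in rules in Audibert and Tsybakov (2007). Bayle, Bayle, Janson and Mackey (2020) obtain normal limits for cross-validation under stability conditions, with a variance estimate of binomial form for the 0–1 loss. From Pintér (2002) we keep the comparison of $L_n$ with $R_n^*$ and the use of $\bar L_n\ge\hat L_n$ to pass between the estimates. No result of these papers is assumed below.

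## 2 Rate of Convergence

The classifier $g_n^*$ does not depend on the data. Hence its error frequency

$$\hat R_n=\frac1n\sum_{i=1}^nI_{\{g_n^*(X_i)\ne Y_i\}}$$

is an average of independent Bernoulli variables, with $\mathbf E\hat R_n=R_n^*$. We compare $g_n$ with $g_n^*$ in the population and on the sample at the same time.

**Theorem 1** *Fix any sample size $n\ge1$ and any finite partition $\mathcal P_n$, with $m_n$ cells.*

*(i) $L_n\ge R_n^*$ and $\hat R_n\ge\hat L_n$.*

*(ii) If the cells satisfy (1), then*

$$\mathbf E(L_n-R_n^*)+\mathbf E(\hat R_n-\hat L_n)\le\frac{m_n}{cn}.$$

PROOF

(i): Changing the decision on a cell $A$ from 0 to 1 subtracts $\delta(A)$ from the error probability and $\delta_n(A)$ from the error frequency on the sample. Let $\mathcal B$ be the set of cells on which $g_n\ne g_n^*$, that is, on which exactly one of $\delta(A)$ and $\delta_n(A)$ is positive. Then

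$$L_n-R_n^*=\sum_{A\in\mathcal B}|\delta(A)|,\qquad \hat R_n-\hat L_n=\sum_{A\in\mathcal B}|\delta_n(A)|. \tag{4}$$

(ii): For $A\in\mathcal B$, zero lies between $\delta(A)$ and $\delta_n(A)$. Therefore

$$|\delta(A)|+|\delta_n(A)|=|\delta_n(A)-\delta(A)|\le\frac{(\delta_n(A)-\delta(A))^2}{|\delta(A)|}, \tag{5}$$

where the inequality holds because the middle term is at least $|\delta(A)|>0$. For each fixed cell, $\delta_n(A)$ is an average of $n$ independent variables with mean $\delta(A)$ and second moment $\mu(A)$, so its variance is at most $\mu(A)/n$. Sum (5) over $\mathcal B$, extend the sum on the right to all cells, and take expectations. By (4) and (1),

$$\mathbf E(L_n-R_n^*)+\mathbf E(\hat R_n-\hat L_n)\le\frac1n\sum_{A\in\mathcal P_n}\frac{\mu(A)}{|\delta(A)|}\le\frac{m_n}{cn}. \tag{6}$$

□

This also contains the other two upper bounds of Pintér (2002). It gives Theorem 1 of that paper with constant 1 in place of $12/e$. Under (2) it gives $R_n^*-\mathbf E\hat L_n=o(1/\sqrt n)$, in place of the bound $1.18/\sqrt n$ in Theorem 3 there.

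## 3 Error Estimation

In what follows $N(0,0)$ denotes the unit mass at zero, so the case $L^*=0$ is included.

### 3.1 Resubstitution Estimate

**Theorem 2** *If (1), (2) and (3) hold, then*

$$\sqrt n\,(L_n-\hat L_n)\xrightarrow{\mathcal D}N\bigl(0,L^*(1-L^*)\bigr).$$

PROOF

Write

$$\sqrt n\,(L_n-\hat L_n)=\sqrt n\,(R_n^*-\hat R_n)+\sqrt n\,\bigl[(L_n-R_n^*)+(\hat R_n-\hat L_n)\bigr].$$

By Theorem 1 the last term is nonnegative, with expectation at most $m_n/(c\sqrt n)$. By (2) it tends to zero in probability.

The variable $R_n^*-\hat R_n$ is an average of $n$ independent, identically distributed, centered variables. They are bounded by 1 in absolute value and have variance $\sigma_n^2=R_n^*(1-R_n^*)$. Condition (3) gives $R_n^*\to L^*$ (Lemma A.1). By Taylor's formula, the characteristic function of $\sqrt n(R_n^*-\hat R_n)$ at a fixed $t$ is therefore

$$\left(1-\frac{\sigma_n^2t^2}{2n}+O(n^{-3/2})\right)^n\longrightarrow e^{-L^*(1-L^*)t^2/2}.$$

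Slutsky's lemma completes the proof. □

**Remark.** Condition (1) implies

$$L^*\le R_n^*=\frac12\sum_{A\in\mathcal P_n}\bigl(\mu(A)-|\delta(A)|\bigr)<\frac{1-c}{2}.$$

So whenever $L^*>0$, the printed statistic $\sqrt n(L_n-\hat L_n)/\sqrt{L^*/2}$ has a normal limit with variance $2(1-L^*)>1+c$, rather than 1.

The next example checks the variance for both estimates without using Theorems 1 and 2.

**Proposition 1** *Let $X$ be uniform on $[0,1)$, and let $Y$ be independent of $X$ with $\mathbf P\{Y=1\}=1/4$. Let $\mathcal P_n$ consist of $m_n=\lceil n^{1/3}\rceil$ intervals of equal length. Then all the assumptions of Pintér (2002) hold and $L^*/2=1/8$, but $\sqrt n(L_n-\hat L_n)$ and $\sqrt n(L_n-\bar L_n)$ both converge in distribution to $N(0,3/16)$.*

PROOF

Here $L^*=1/4$ and $\delta(A)=-\mu(A)/2$, so (1) holds with $c=1/3$. The other assumptions hold because $\mu$ has a density, the cells are intervals of length $1/m_n\to0$, and both $m_n^2/n$ and $m_n\log n/n$ tend to zero.

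Each $\delta_n(A)$ has mean $-1/(2m_n)$ and variance at most $1/(nm_n)$. By Chebyshev's inequality,

$$\mathbf P\{\delta_n(A)\ge0\text{ for some }A\in\mathcal P_n\}\le m_n\cdot\frac{4m_n}{n}\to0.$$

Outside this event every integer $n\delta_n(A)$ is at most $-1$, and deleting one pair cannot make it positive. Then $g_n$ and all the $g_{n,i}$ are identically zero, so

$$L_n=\frac14,\qquad \hat L_n=\bar L_n=\frac1n\sum_{i=1}^nY_i.$$

Since $\operatorname{Var}(Y)=3/16$, the claim follows from the de Moivre–Laplace theorem. □

In this example $R_n^*=1/4$. Thus it also contradicts the limit theorem for $\hat L_n-R_n^*$ in the form quoted as Lemma A.2 of Pintér (2002).

### 3.2 Deleted Estimate

The deleted estimate differs from $\hat L_n$ by a nonnegative quantity, and Theorem 1 already bounds the expectation of that quantity. No probabilities of ties need to be computed.

**Theorem 3** *If (1) holds, then for $n\ge2$*

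$$\mathbf E|\bar L_n-\hat L_n|\le\frac{2m_n}{c(n-1)}. \tag{7}$$

*If (2) and (3) also hold, then*

$$\sqrt n\,(L_n-\bar L_n)\xrightarrow{\mathcal D}N\bigl(0,L^*(1-L^*)\bigr).$$

PROOF

Deleting $(X_i,Y_i)$ removes a vote for the label $Y_i$ from the cell of $X_i$. So $g_n(X_i)\ne Y_i$ implies $g_{n,i}(X_i)\ne Y_i$, and hence $\bar L_n\ge\hat L_n$.

Let $L_n'$ be the error probability of the partitioning rule built on $\mathcal P_n$ from $n-1$ pairs. Since $(X_i,Y_i)$ is independent of $g_{n,i}$, we have $\mathbf E\bar L_n=\mathbf EL_n'$. Recall also that $\mathbf E\hat R_n=R_n^*$. Applying Theorem 1 to the same partition $\mathcal P_n$, with sample sizes $n-1$ and $n$, gives

$$\mathbf E|\bar L_n-\hat L_n|=\mathbf E(L_n'-R_n^*)+\mathbf E(\hat R_n-\hat L_n)\le\frac{m_n}{c(n-1)}+\frac{m_n}{cn}.$$

This proves (7). Under (2) it follows that $\sqrt n(\bar L_n-\hat L_n)\to0$ in probability, and Theorem 2 with Slutsky's lemma gives the limit. □

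**Remark.** By (6), the two limit theorems use (1) and (2) only through

$$\sum_{A\in\mathcal P_n}\frac{\mu(A)}{|\delta(A)|}=o(\sqrt n).$$

This weaker condition allows $P_1$ to cross $1/2$ continuously. For example, let $X$ be uniform on $[0,1)$, let $P_1(x)=x$, and take an even number $m_n\to\infty$ of equal intervals. Then (1) fails, but the sum equals $m_n\sum_{j=1}^{m_n}|2j-1-m_n|^{-1}=O(m_n\log m_n)$. Both limits therefore hold if $m_n\log m_n=o(\sqrt n)$.

## A Appendix

The following approximation fact is standard; compare Chapters 2 and 6 of Devroye, Györfi and Lugosi (1996). We include the usual proof for completeness.

**Lemma A.1** *For any distribution of $(X,Y)$, condition (3) implies $R_n^*\to L^*$.*

PROOF

Fix $\epsilon>0$. Continuous functions of compact support are dense in $L_1(\mu)$, so there is a uniformly continuous $f$ with $\int|P_1-f|\,d\mu<\epsilon$. On each cell of $\mathcal P_n$, let $f_n$ equal the value of $f$ at one point of that cell. By (3), $\int|P_1-f_n|\,d\mu<2\epsilon$ for all large $n$.

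The classifier $h_n=I_{\{f_n>1/2\}}$ is constant on the cells, so $R_n^*\le L(h_n)$. Wherever $h_n\ne g^*$, the number $1/2$ lies between $P_1$ and $f_n$. Hence, for large $n$,

$$0\le R_n^*-L^*\le L(h_n)-L^*=\int_{\{h_n\ne g^*\}}|2P_1-1|\,d\mu\le2\int|P_1-f_n|\,d\mu<4\epsilon.$$

□

## References

[1] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, pp. 608–633.

[2] Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. In *Advances in Neural Information Processing Systems*, 33. arXiv:2007.12671.

[3] Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150, pp. 405–433.

[4] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[5] Glick, N. (1973). Sample-based multinomial classification. *Biometrics*, 29, pp. 241–256.

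[6] Györfi, L. and Horváth, M. (1998). On the asymptotic normality of the resubstitution error estimate for partitioning classification rule. In *Advances in Data Science and Classification*, Springer, pp. 197–204.

[7] Horváth, M. (1999). On error estimation for the partitioning classification rule. In *Computational Learning Theory (EuroCOLT'99)*, Lecture Notes in Computer Science 1572, Springer, pp. 253–262.

[8] Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34, pp. 2326–2366.

[9] Pintér, M. (2002). On the rate of convergence of error estimates for the partitioning classification rule. *Theoretical Computer Science*, 284, pp. 181–196.

[10] Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30, pp. 169–186.
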